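# Instance-Optimal Estimation of Anchor-Word Topic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular vectors of a text corpus place the words in a simplex. The vertices identify the topics, but how accurately a given topic matrix can be estimated also depends on the point cloud inside the simplex. We construct one estimator that competes, on each model separately, with every method that ignores the names of words and documents, including methods designed for the true parameters.

We assume a fixed number $K$ of topics, two non-degeneracy conditions, and an anchor word of probability at least $\delta$ in each topic. The corpus has $T$ tokens, $T\delta$ is at least polylogarithmic, and documents have any common length $N\ge2$. The competitor sees all but a vanishing fraction of the tokens. Our expected $\ell_1$ error is at most a constant times the competitor's, plus a remainder of order $T^{-1/(K+2)}+(T\delta)^{-1/2}$ up to logarithms. The vocabulary size enters only through the logarithms, and both terms are necessary. The estimator may take exponential time. A polynomial-time version has one more remainder term, which decreases with $N$ and $T\delta$.

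## 1. Introduction

Topic models summarize a corpus by a few distributions on its vocabulary. In the probabilistic Latent Semantic Indexing (pLSI) model [10], there are $n$ documents of $N$ tokens each, over a vocabulary of $p$ words. All $T=Nn$ tokens are independent, and those of document $j$ are drawn from column $j$ of
$$D_0=AW,\qquad A\in\mathbb R^{p\times K},\quad W=[w_1,\dots,w_n]\in\mathbb R^{K\times n}.$$
The columns of $A$ (the topics) and of $W$ are probability vectors. An *anchor word* is a word with positive probability in exactly one topic. The goal is to estimate $A$.

Two well-known approaches are Latent Dirichlet Allocation (LDA) [5] and anchor-word factorization [2]. Ke [13], using the normalization of Jin [11], found that entrywise ratios of singular vectors form a point cloud in a simplex whose vertices determine $A$. Later work showed that, under regularity conditions, the minimax $\ell_1$ error is $\sqrt{p/T}$ up to logarithms [4, 14, 15]. There are refinements for sparse topics [18, 23].

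These are worst-case statements, and they say little when many words occur only a few times. Such a word is best estimated by borrowing strength from the rest of the cloud. In [13], the cloud is summarized by a $k$-means *sketch*, which serves only to locate the vertices. We ask what the whole cloud is worth. Suppose an oracle is told the rows of $A$ and the columns of $W$, but not which word or document each belongs to. Can a method that is told none of this do as well?

We show that it can, up to a remainder governed by the cost of the best sketch. The following results hold for fixed $K$ under conditions (4.1)–(4.3). The oracle is denied a random fraction $1/\log(pT)$ of the tokens.

- Our $\ell_1$ risk is within a constant factor of the oracle's, plus $T^{-1/(K+2)}+(T\delta)^{-1/2}$ up to logarithms. Apart from the probability that the oracle makes a gross error, the factor is $2$. For a chi-square loss the factor is $1$ and the remainder is squared (Theorem 1).
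- The remainder is optimal up to logarithms, whatever leading constant is allowed (Theorem 2).
- A polynomial-time version has an additional term. It attains the same remainder, up to logarithms, when $N\ge n^{2/K}$ and the entries of $W$ are bounded away from zero (Theorem 3).

The closest earlier work concerns a single distribution ($K=1$), where this form of Robbins' compound decision problem is called instance-optimal or competitive estimation. Valiant and Valiant [20] obtained vanishing $\ell_1$ regret. For Kullback–Leibler loss, Orlitsky and Suresh [17] proved a regret lower bound of order $T^{-2/3}$, which Han, Niles-Weed, Shen and Wu [9] attained up to logarithms. Empirical Bayes denoising of singular vectors was studied in Gaussian spiked models in [24]. In a topic model, the topic of each token is hidden, $W$ cannot be estimated consistently when $N$ is bounded, and the topics are identified only through the vertices. We know of no earlier guarantee of this kind for topic models.

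Several of our tools are borrowed. Passing from code length to estimation risk is classical [3, 22]. Counting distributions up to relabelling after discretization appears in [1, 6]. Our polynomial-time mixture is Cover's universal portfolio [7], whose log-concavity was exploited in [12].

Section 2 describes the oracle and the sketch. Section 3 gives the method, and Section 4 states the results. Section 5 is a discussion, and Section 6 contains all proofs.

## 2. The oracle and the sketch (idealized case)

Let $a_i\in\mathbb R^K$ be row $i$ of $A$, and put
$$h_i=\|a_i\|_1,\qquad \ell=\log(pT),\qquad \eta=1/\ell,\qquad \delta_0=\ell^3/T.$$
Zero rows are allowed. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The positive constants $c,C$ depend only on $K\ge2$ and on the constant $\kappa$ of Section 4. Throughout, $T$ exceeds such a constant.

**Definition 1.** The *thinned corpus* is obtained by deleting each token independently with probability $\eta$. Let $Tq_i$ be one plus the count of word $i$ in it. For a $p\times K$ matrix $Z$, put
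$$\|Z\|_1=\sum_{i,k}|Z_{ik}|,\qquad \|Z\|_q^2=\sum_{i,k}Z_{ik}^2/q_i .$$
The $\ell_1$ and chi-square losses of an estimate $\tilde A$ are
$$L_1(\tilde A)=\min_J\|\tilde A-AJ\|_1,\qquad L_2(\tilde A)=\min_J\|\tilde A-AJ\|_q^2,$$
where $J$ ranges over $K\times K$ permutation matrices.

**Definition 2.** A possibly randomized estimator is *symmetric* if permuting the words permutes the rows of its output accordingly, and permuting the documents has no effect. Both statements are meant in distribution.

Any method that uses only word counts can be made symmetric by relabelling at random first. A symmetric estimator may also have the true rows of $A$ and columns of $W$ built in, as unordered lists. Competing with all symmetric estimators therefore means competing with the oracle.

The risk of a symmetric estimator is unchanged if the rows of $A$ and the columns of $W$ are permuted uniformly at random. So the oracle faces a Bayesian problem. Suppose the data gave us a matrix $\Phi\in\mathbb R^{n\times K}$ with $W\Phi=I_K$. Then
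$$E[A\mid\text{data}]=E[D_0\mid\text{data}]\,\Phi. \tag{2.1}$$
This splits the task in two. The simplex supplies an approximate $\Phi$, even when no single $w_j$ can be estimated. The other factor is the oracle's prediction of the next word in each document. The price of imitating that prediction is the following penalized $k$-means objective.

**Definition 3.** Let $I(d\,\|\,\lambda)=\sum_i\{d_i\log(d_i/\lambda_i)-d_i+\lambda_i\}$. The *sketch cost* is
$$S(A,W)=\inf\Big\{m+N\sum_{j=1}^n I(Aw_j\,\|\,\alpha\gamma_j)\Big\}.$$
The infimum is over $m\ge1$, matrices $\alpha\in[0,1]^{p\times K}$ with at most $m$ distinct rows, and $\gamma=[\gamma_1,\dots,\gamma_n]\in[0,1]^{K\times n}$ with at most $m$ distinct columns.

For $0<\rho\le1$, define the grid
$$\mathbb G_\rho=\big\{(1+\rho)^{-u}:u=0,1,\dots,\lceil \ell/\log(1+\rho)\rceil\big\}^K.$$
It has at most $(3\ell/\rho)^K$ points.

**Lemma 1 (Small sketches).** Every pair $(A,W)$ satisfies $S(A,W)\le C\ell^KT^{K/(K+2)}$. Requiring the rows of $\alpha$ and the columns of $\gamma$ to lie in $\mathbb G_{1/T}$ increases the infimum by at most a factor $C$.

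## 3. The method

Index the tokens by $s=1,\dots,T$. Token $s$ is word $x_s$ and lies in document $j(s)$.

**Input:** the corpus, $K$, and a truncation level $C_0=C_0(K,\kappa)$ specified in Section 6.2. **Output:** $\hat A$.

0. *Randomization.* Relabel words and documents uniformly at random, and undo this at the end. Give the tokens independent marks $U_s\sim\mathrm{Unif}[0,1]$. For $b=1,\dots,4$, let $I_b=\{s:(b-1)/5<U_s\le b/5\}$. The tokens with $U_s\le1-\eta$ form the thinned corpus. Draw $\theta\sim\mathrm{Unif}[\eta/2,\eta]$.

1. *SVD.* Let $X_b$ be the $p\times n$ count matrix of $I_b$. Let $M$ be diagonal with $M_i=\delta_0+T^{-1}\sum_jX_1(i,j)$. Let $\hat\Xi$, with rows $\hat\xi_i$, contain the first $K$ left singular vectors of $M^{-1/2}X_1X_2^\top M^{-1/2}$. Let $\psi_i$ be the projection of $\hat\xi_i/\sqrt{M_i}$ onto the ball of radius $C_0$, and let $\Psi$ have rows $\psi_i$.

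2. *Vertices.* Compute
$$z_j=\frac1N\sum_{s\in I_3:\,j(s)=j}\psi_{x_s},\qquad y_i=\frac5T\sum_{s\in I_4:\,x_s=i}z_{j(s)},\qquad f_i=\frac5T\,\#\{s\in I_4:x_s=i\}.$$
For words with $Tf_i\ge\ell^2$, put $\hat r_i=y_i/f_i$ and $\tau_i=\ell/\sqrt{Tf_i}$. Among these words, choose $i_1,\dots,i_K$ to maximize
$$|\det[\hat r_{i_1},\dots,\hat r_{i_K}]|-\sum_k\tau_{i_k}.$$
Set $\hat V=[\hat r_{i_1},\dots,\hat r_{i_K}]$ and $\hat B=\hat V\,\mathrm{diag}(\hat V^{-1}\sum_iy_i)$. Let $A^{\rm svd}$ have rows $a_i^{\rm svd}=\hat B^{-1}y_i$, and put $\hat G=\Psi^\top A^{\rm svd}$.

3. *The matrix $\Phi$.* Put $\nu_j=\#\{s:j(s)=j,\ U_s>1-\theta\}/(\theta T)$. Row $j$ of $\Phi$ is $\nu_j\hat B^{-1}z_j$.

4. *Prediction.* Consider the following prior. Draw independent distributions $\Pi,\Gamma$ on $\mathbb G_{1/T}$ from the Dirichlet law with all parameters $1/|\mathbb G_{1/T}|$. Draw the rows $\alpha_i$ i.i.d. from $\Pi$ and the columns $\gamma_j$ i.i.d. from $\Gamma$. Give word $i$ in document $j$ the likelihood
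$$g(i\mid j)=\langle\alpha_i,\gamma_j\rangle\exp\Big(1-\sum_{i'}\langle\alpha_{i'},\gamma_j\rangle\Big).$$
Let $\hat D(i,j)$ be the posterior mean of $g(i\mid j)$ given the tokens with $U_s\le1-\theta$.

5. *Output.* Put $\bar D(i,j)=\min\{\hat D(i,j),\ell^2q_i\}$. Output $\hat A=\bar D\Phi$, with entries truncated to $[0,1]$. If an earlier step is undefined, output $0$.

**Remark.** Since $xe^{1-x}\le1$, we have $\sum_ig(i\mid j)\le1$. Step 4 resembles LDA, except that the laws of the word cloud and the document cloud are learned. The method does not use $\delta$.

**The fast version.** This version takes $\delta$ as an input. Put
$$\zeta=\min\big\{1,\ \ell^2\big(N^{-1/2}+(T\delta)^{-1/2}\big)\big\},$$
and replace Step 4 by the following.

4′. Let $\hat w_j(k)=\min\{1,\ \zeta+(5\hat G^{-1}z_j)_+(k)\}$, rounded up to a multiple of $1/T$. Use the value $1$ if this is undefined. Run Step 4 with $\gamma_j=\hat w_j$ held fixed, and with $\Pi$ uniform over the distributions on $\mathbb G_\rho$, where $\rho=T^{-1/(K+2)}$.

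## 4. Asymptotic analysis

Fix $\kappa>0$. For $N\ge2$ and $\delta_0\le\delta\le1$, let $\mathcal C(\delta)$ be the set of pairs $(A,W)$ such that
$$\lambda_{\min}(n^{-1}WW^\top)\ge\kappa, \tag{4.1}$$
$$\lambda_{\min}\Big(\sum_i\frac{a_ia_i^\top}{h_i+\delta_0}\Big)\ge\kappa, \tag{4.2}$$
$$\text{each topic has an anchor word of probability at least }\delta. \tag{4.3}$$
Condition (4.2) asks that the topics be distinguishable through words that occur at least polylogarithmically often. There is no lower bound on the frequencies of the other words, and $p$ may exceed $T$. No gap between anchor and non-anchor words is needed.

**Lemma 2 (The simplex).** Let $(A,W)\in\mathcal C(\delta)$ and $\epsilon=\ell/\sqrt{T\delta}$. There are an event $\mathcal E$ of probability at least $1-(pT)^{-10}$ and a random permutation matrix $J$ such that, on $\mathcal E$, all steps are defined and the following hold for all $i$ and $j$.

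(a) $h_i\le C\ell q_i$, $\ \sum_iq_i|\psi_i|^2\le C$ and $\sum_j\nu_j\le2$. Row $j$ of $\Phi$ has norm at most $C\nu_j$.

(b) $\|W\Phi-J\|\le C\epsilon$.

(c) The singular values of $G=\Psi^\top A$ lie in $[c,C]$, and $\|\hat G-GJ\|\le C\epsilon$.

(d) $|a_i^{\rm svd}-J^\top a_i|\le C(\epsilon h_i+\sqrt{h_i\ell/T}+\ell/T)$ and $|5\hat G^{-1}z_j-J^\top w_j|\le C(\epsilon+\sqrt{\ell/N})$.

Set $J=I_K$ off $\mathcal E$. After the relabelling in Step 0, $(A,W)$ is random. Let $\mathcal F$ be generated by $\theta$ and by the positions, marks and words of the relabelled tokens with $U_s\le1-\theta$. The oracle's posterior mean is $A^*=E[AJ\mid\mathcal F]$. Our remainder is
$$\Delta=\ell^4\,\frac{S(A,W)+1/\delta}{T}\ \le\ C\ell^{K+4}\Big(T^{-2/(K+2)}+\frac1{T\delta}\Big), \tag{4.4}$$
where the inequality comes from Lemma 1.

**Lemma 3 (Imitating the oracle).** For $(A,W)\in\mathcal C(\delta)$,
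$$E\|\hat A-A^*\|_1^2+E\|\hat A-A^*\|_q^2\le C\Delta.$$

**Theorem 1 (Instance optimality).** There is $c_0=c_0(K,\kappa)>0$ with the following property. For every $(A,W)\in\mathcal C(\delta)$ and every symmetric estimator $\tilde A$ based on the thinned corpus,
$$EL_1(\hat A)\le2\,EL_1(\tilde A)+C\,P\{L_1(\tilde A)>c_0\}+C\sqrt\Delta,$$
$$EL_2(\hat A)\le EL_2(\tilde A)+C\ell\,P\{L_2(\tilde A)>c_0\}+C\Delta.$$
In particular, $EL_1(\hat A)\le C\,EL_1(\tilde A)+C\sqrt\Delta$.

**Remark.** Take any subclass of $\mathcal C(\delta)$ that is closed under relabelling, such as one defined by sparsity, by a Zipf law, or by the concentration condition of [13]. Random relabelling does not increase an estimator's maximum risk over the subclass. Hence $\hat A$ attains its minimax $\ell_1$ risk for the thinned corpus, up to a constant factor and the remainder. This holds for all such subclasses at once.

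**Remark.** The gain over the worst case can be polynomial. Section 6.5 gives clustered models with $p\asymp T/\ell^6$, and no zero rows, on which $EL_1(\hat A)\le C\ell^2/\sqrt T$. There $\sqrt{p/T}$ is of order $\ell^{-3}$.

**Theorem 2 (The remainder is necessary).** Let $\kappa$ be small enough in terms of $K$. Suppose that $N\ge2$, $K$ divides $n$, $T^{K/(K+2)}\le p\le T^{10}$ and $\delta_0\le\delta\le1/10$. For every estimator $\check A$ based on the full corpus, there is $(A,W)\in\mathcal C(\delta)$, with all entries of $W$ at least $1/(3K)$, such that:

(i) some symmetric estimator based on the thinned corpus, with entries in $[0,1]$, has zero loss with probability at least $1-(pT)^{-10}$;

(ii) both $\{EL_1(\check A)\}^2$ and $EL_2(\check A)$ are at least $c\,\ell^{-6}\{T^{-2/(K+2)}+(T\delta)^{-1}\}$.

**Theorem 3 (Polynomial time).** For fixed $K$, the fast version has a randomized implementation using a number of real arithmetic operations polynomial in $p$ and $T$. It satisfies Lemma 3 and Theorem 1 with $\Delta$ replaced by
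$$\ell^{K+4}T^{-2/(K+2)}+\ell^4\beta,\qquad \beta=\frac1n\sum_{j,k}\frac{\zeta^2}{w_j(k)+\zeta}.$$

We always have $\beta\le K\zeta$. If the entries of $W$ are bounded below by a constant, then $\beta=O(\zeta^2)$. In that case the fast version adds only $1/N$ to the right side of (4.4), up to logarithms. It therefore matches Theorem 2 when $N\ge n^{2/K}$.

## 5. Discussions

The two terms in (4.4) have separate geometric sources. The term $(T\delta)^{-1}$ is the cost of locating the vertices. The term $T^{-2/(K+2)}$ is the cost of learning the cloud, and at $K=1$ it becomes the rate of [9, 17]. The remainder is of smaller order than $p/T$ once $p$ exceeds $T^{K/(K+2)}+1/\delta$ by a large enough logarithmic factor. For smaller vocabularies, the existing minimax bounds can be the more useful ones.

Three questions remain open. We do not know whether the thinning can be removed, or whether the factor $2$ can be lowered with the same remainder. We also do not know whether Theorem 1 can be achieved in polynomial time for bounded $N$.

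## 6. Proofs

### 6.1. Proof of Lemma 1

Rounding $x\in[0,1]$ up to the grid gives a value in $[x,(1+\rho)x+1/(pT)]$. So rounding two vectors of $[0,1]^K$ changes their inner product $\lambda$ to a value $\lambda'$ with
$$\lambda\le\lambda'\le(1+3\rho)\lambda+5K/(pT). \tag{6.1}$$
The function $\lambda\mapsto d\log(d/\lambda)-d+\lambda$ has slope at most $1$ and increases for $\lambda\ge d$. At $\lambda=(1+3\rho)d$ it is at most $5\rho^2d$. Rounding $A$ and $W$ therefore gives a sketch of cost at most $(3\ell/\rho)^K+5T\rho^2+5K$. Take $\rho=T^{-1/(K+2)}$.

Now round an arbitrary sketch with $\rho=1/T$. By (6.1), its $j$-th divergence $I_j$ increases by at most $(3\|\alpha\gamma_j\|_1+5K)/T$. The log-sum inequality gives $I_j\ge t-1-\log t$ for $t=\|\alpha\gamma_j\|_1$, so $t\le2I_j+2$. Sum over $j$ and use $m\ge1$. ∎

### 6.2. Proof of Lemma 2

We use $O(p+n)$ concentration bounds, with constants chosen so that each fails with probability at most $(pT)^{-12}$. The event $\mathcal E$ is their intersection. Note that $T^{-1/2}\le\epsilon\le\ell^{-1/2}$. Write $\Sigma_W=n^{-1}WW^\top$, and let $N_{bj}$ count the tokens of document $j$ in $I_b$.

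*Frequencies.* By (4.1), each topic has average weight at least $\kappa$. So word $i$ has expected corpus frequency in $[\kappa h_i,h_i]$. Bernstein's inequality gives
$$M_i\asymp M_i^0:=h_i+\delta_0,\qquad h_i\le C\ell q_i,\qquad q_i\le CM_i,\qquad \sum_j\nu_j\le2.$$
Since $\sum_iM_i|\psi_i|^2\le K$, we also have $\sum_iq_i|\psi_i|^2\le C$.

*The SVD.* Condition on the marks. Let $Y_b=(M^0)^{-1/2}X_b/(N\sqrt n)$, with mean $\bar Y_b$. For a fixed matrix $F$ with columns $F_1,\dots,F_n$ and at most $p+n$ rows, the matrix Bernstein inequality [19, Theorem 1.6] gives
$$\|(Y_b-\bar Y_b)F^\top\|\le C\sqrt{\frac{\ell(\|F\|_F^2+\|F\|^2/\delta_0)}{T}}+\frac{C\ell\max_j|F_j|}{N\sqrt{n\delta_0}}. \tag{6.2}$$
Indeed, each token contributes an independent summand of norm at most $2|F_j|/(N\sqrt{n\delta_0})$. The two variance matrices have norms at most $\|F\|_F^2/T$ and $\|F\|^2/(T\delta_0)$, because $D_0(i,j)\le M_i^0$ and $\sum_iD_0(i,j)/M_i^0\le1/\delta_0$.

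We have $\|\bar Y_b\|_F\le1$, so (6.2) with $F=I_n$ gives $\|Y_b\|\le C\sqrt\ell$. All columns of $Y_b$ and $\bar Y_b$ have norm at most $(n\delta_0)^{-1/2}$. The matrices $Y_1,Y_2$ are conditionally independent. Applying (6.2) with $(b,F)=(1,Y_2)$ and $(2,\bar Y_1)$ gives
$$\|Y_1Y_2^\top-\bar Y_1\bar Y_2^\top\|\le C\ell^{-1/2}.$$

Put $A_M=M^{-1/2}A$ and $\Sigma_1=(NT)^{-1}\sum_jN_{1j}N_{2j}w_jw_j^\top$. Since $M_i\asymp M_i^0$, we obtain
$$(NT)^{-1}M^{-1/2}X_1X_2^\top M^{-1/2}=A_M\Sigma_1A_M^\top+O(\ell^{-1/2}).$$
The mean of $\Sigma_1$ is $(1-1/N)\Sigma_W/25$, and changing one mark changes it by $O(1/T)$. The bounded differences inequality gives $\lambda_{\min}(\Sigma_1)\ge c$. By (4.2) and $\sum_ih_i=K$, the singular values of $A_M$ lie in $[c,C]$.

By the sine-theta theorem [8, 21], the column space of $A_M$ has an orthonormal basis $\Xi=A_MO$ with $\|\hat\Xi-\Xi\|_F\le C\ell^{-1/2}$ and $\|O\|\le C$. Its rows satisfy $|\xi_i|/\sqrt{M_i}\le Ch_i/M_i\le C_0$, which defines $C_0$. Projection onto the ball is a contraction, so $\|M^{1/2}\Psi-\Xi\|_F\le C\ell^{-1/2}$. Hence $G=\Xi^\top A_M+O(\ell^{-1/2})$ has singular values in $[c,C]$.

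*The simplex.* Define
$$B=\frac5{2T}\sum_{s:\,U_s>3/5}z_{j(s)}w_{j(s)}^\top,\qquad \omega=\frac5{2T}\sum_{s:\,U_s>3/5}w_{j(s)}.$$
Given all marks and the words in $I_1\cup I_2$, the mean of $B$ is $G\Sigma_2$, where
$$\Sigma_2=\frac5{2NT}\sum_{s:\,U_s>3/5}N_{3,j(s)}\,w_{j(s)}w_{j(s)}^\top,\qquad E\Sigma_2=\frac{1-1/N}5\,\Sigma_W.$$
One word of $I_3$ changes $B$ by $O(1/T)$. One mark changes $\Sigma_2$ and $\omega$ by $O(1/T)$. By bounded differences, the singular values of $B$ and the entries of $\omega$ lie in $[c,C]$. Hoeffding's inequality, applied to the words of $I_3$ and to $N_{3j}$, also gives
$$|5z_j-Gw_j|\le C\sqrt{\ell/N}. \tag{6.3}$$

Now condition instead on $\theta$ and on the tokens with $U_s\le3/5$. The remaining tokens are independent. Each lies in $I_4$ with probability $1/2$, and has mark above $1-\theta$ with probability $5\theta/2$. Bernstein's inequality gives
$$|y_i-Ba_i|+|f_i-\langle\omega,a_i\rangle|\le C(\sqrt{h_i\ell/T}+\ell/T), \tag{6.4}$$
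$$\Big|\sum_iy_i-B1_K\Big|+\Big\|\sum_i\psi_iy_i^\top-GB^\top\Big\|+\Big\|\sum_j\nu_jz_jw_j^\top-B\Big\|\le \frac{C\ell}{\sqrt T}\le C\epsilon. \tag{6.5}$$

Put $V=B\,\mathrm{diag}(\omega)^{-1}$. For $a_i\ne0$,
$$r_i:=\frac{Ba_i}{\langle\omega,a_i\rangle}=V\pi_i,\qquad \pi_i(k)=\frac{\omega_ka_i(k)}{\langle\omega,a_i\rangle}.$$
Each $\pi_i$ is a probability vector, and it is a standard basis vector when $i$ is an anchor word. This is the simplex structure of [13] in our coordinates.

*The vertices.* If $Tf_i\ge\ell^2$, then (6.4) gives $h_i\asymp f_i$ and $|\hat r_i-r_i|\le C\tau_i/\sqrt\ell$. Replacing $\hat r$ by $r$ in Step 2 thus changes a determinant by at most $\frac12\sum_k\tau_{i_k}$.

The anchor words in (4.3) are eligible and have $\tau_i\le C\epsilon$. Comparing them with the selected words gives
$$|\det V|\,|\det[\pi_{i_1},\dots,\pi_{i_K}]|-\tfrac12\sum_k\tau_{i_k}\ge|\det V|-C\epsilon.$$
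By Hadamard's inequality, the second determinant is at most $\prod_k|\pi_{i_k}|\le1$ in absolute value. Therefore $\sum_k\tau_{i_k}\le C\epsilon$, and that determinant has absolute value at least $1-C\epsilon$.

It follows that $\|\pi_{i_k}\|_\infty\ge|\pi_{i_k}|^2\ge1-C\epsilon$. So each $\pi_{i_k}$ is within $C\epsilon$ of a basis vector, and the determinant bound forces these basis vectors to be distinct. Thus $\hat V=VJ+O(\epsilon)$ for a permutation matrix $J$.

By (6.5), $\hat V^{-1}\sum_iy_i=J^\top\omega+O(\epsilon)$. Hence $\hat B=BJ+O(\epsilon)$ and $\hat B^{-1}B=J^\top+O(\epsilon)$. The rest of (a) follows from $|z_j|\le C_0$. Parts (b) and (c) follow from (6.5), and (d) follows from (6.3)–(6.4). ∎

### 6.3. Proof of Lemma 3

Let $\sigma$ denote the random relabelling. For a set of tokens with words $x$, let $P_\sigma(x)$ be their probability under the relabelled parameters, and let $P(x)$ be its average over $\sigma$. Let $Q(x)$ be the prior mean of $\prod_sg(x_s\mid j(s))$ in Step 4. Write $x^{\rm all}$ and $x^\circ$ for the full and thinned corpora, and put
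$$R=E\log\frac{P(x^{\rm all})}{Q(x^{\rm all})}-E\log\frac{P(x^\circ)}{Q(x^\circ)}.$$

*From $R$ to prediction.* Put $D^*=E[D_0\mid\mathcal F]$ and
$$\mathrm{KL}_j(\theta)=\sum_iD^*(i,j)\log\frac{D^*(i,j)}{\hat D(i,j)}.$$
We have $\sum_i\hat D(i,j)\le1$ and $u\log(u/v)\ge(\sqrt u-\sqrt v)^2+u-v$. Therefore
$$\mathrm{KL}_j(\theta)\ge\sum_i\Big(\sqrt{D^*(i,j)}-\sqrt{\hat D(i,j)}\Big)^2\ge0. \tag{6.6}$$

Reveal the tokens in increasing order of their marks. Adding word $i$ to document $j$ multiplies $P$ by the current $D^*(i,j)$, and multiplies $Q$ by the current $\hat D(i,j)$. Telescoping gives
$$R=\sum_s\int_0^\eta E[\mathrm{KL}_{j(s)}(t)\mid U_s>1-t]\,dt .$$
Here we used that the tokens with marks below $1-t$ have the same law given $U_s=1-t$ as given $U_s>1-t$. The last event has probability $t$. Restricting the integral to $[\eta/2,\eta]$ yields
$$E\sum_j\nu_j\mathrm{KL}_j(\theta)\le\frac{2R}{\eta T}=\frac{2\ell R}T. \tag{6.7}$$

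*From prediction to topics.* Let $\mathcal E'=\{P(\mathcal E^c\mid\mathcal F)\le1/T\}$. Its complement has probability at most $T(pT)^{-10}$. The entries of $\hat A$ and $A^*$ lie in $[0,1]$, so the complement contributes $O(1/T)$ to both expectations in the lemma.

On $\mathcal E'$, the $\mathcal F$-measurable conclusions of Lemma 2 hold almost surely. Moreover,
$$D^*(i,j)\le h_i^*:=E[h_i\mid\mathcal F]\le C\ell q_i\le\ell^2q_i.$$
So replacing $\hat D$ by $\bar D$ can only decrease the sum of squares in (6.6). The final truncation to $[0,1]$ can only decrease the distance to $A^*$. The exact form of (2.1) is
$$\bar D\Phi-A^*=(\bar D-D^*)\Phi+E[A(W\Phi-J)\mid\mathcal F]. \tag{6.8}$$

For the first term, put
$$H_i=\sum_j\nu_j\Big(\sqrt{\bar D(i,j)}-\sqrt{D^*(i,j)}\Big)^2,\qquad m_i=\sum_j\nu_j\{\bar D(i,j)+D^*(i,j)\}.$$
By Cauchy–Schwarz, row $i$ of this term has squared norm at most $CH_im_i$. Also $m_i\le4\ell^2q_i$ and $\sum_im_i\le4$. Both $\|\cdot\|_1^2$ and $\|\cdot\|_q^2$ of the first term are therefore at most $C\ell^2\sum_iH_i$.

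For the second term, $\|W\Phi-J\|$ is at most $C$ on $\mathcal E'$ and at most $C\epsilon$ on $\mathcal E$. So row $i$ has norm at most $C\epsilon h_i^*+Cb_i$, where $b_i=E[h_i1_{\mathcal E^c}\mid\mathcal F]$. We have $\sum_ih_i^*=K$, $\sum_ib_i\le K/T$ and $q_i\ge1/T$. Both squared norms of the second term are thus at most $C\ell\epsilon^2+C/T$.

Combining these bounds with (6.6)–(6.8),
$$E\|\hat A-A^*\|_1^2+E\|\hat A-A^*\|_q^2\le C\ell^3\,\frac{R+1/\delta}{T}. \tag{6.9}$$
This also holds for the fast version, because $\hat w$ is determined by the tokens with marks at most $4/5$.

*Bounding $R$.* Suppose positive functions $g_\sigma$ satisfy $\mathrm{ave}_\sigma\,g_\sigma(x)\le e^bQ(x)$ for every full corpus $x$ and all marks. Then $E[Pg_\sigma/(P_\sigma Q)]\le e^b$, and Jensen's inequality gives
$$E\log\frac{P(x^{\rm all})}{Q(x^{\rm all})}\le b+E\log\frac{P_\sigma(x^{\rm all})}{g_\sigma(x^{\rm all})}. \tag{6.10}$$

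By Lemma 1, there is a sketch $(m,\alpha,\gamma)$ on $\mathbb G_{1/T}$ of cost at most $CS(A,W)$. Let $g_\sigma$ be its likelihood after relabelling by $\sigma$. The last term of (6.10) is then exactly $N\sum_jI(Aw_j\|\alpha\gamma_j)$.

Write $u=|\mathbb G_{1/T}|$, and let $p_1,p_2,\dots$ be the multiplicities of the distinct rows of $\alpha$. The prior probability of this multiset of rows is
$$\prod_v\frac{u^{-1}(u^{-1}+1)\cdots(u^{-1}+p_v-1)}{p_v!}\ge(up)^{-m}.$$
Given the multiset, its arrangement is uniform. The same argument applies to $\gamma$, so we may take $b=m\log(u^2pn)\le Cm\ell$.

Finally, $E\log\{P(x^\circ)/Q(x^\circ)\}\ge0$, because $Q$ has total mass at most one given the marks. Hence $R\le C\ell S(A,W)$, and (6.9) proves the lemma. ∎

### 6.4. Proof of Theorem 1

By symmetry, we may evaluate $\tilde A$ on the randomly relabelled problem. Adjoin its internal randomness to $\mathcal F$, which does not change $A^*$. Let $\|\cdot\|_\bullet$ denote either $\|\cdot\|_1$ or $\|\cdot\|_q$.

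We first order the columns of $\tilde A$ using only the data. Let $\hat J$ minimize $\|\Psi^\top\tilde A\hat J-\hat G\|_F$ over permutation matrices. Let $\tilde J$ minimize $\|\tilde A\tilde J-AJ\|_\bullet$.

On $\mathcal E$, every $Z$ satisfies $\|\Psi^\top Z\|_F\le C\|Z\|_\bullet$, by Lemma 2(a) and $|\psi_i|\le C_0$. By Lemma 2(c), the columns of $GJ$ are at mutual distance at least $c$, and $\hat G=GJ+O(\epsilon)$. So for a small enough $c_0\le1$, we have $\hat J=\tilde J$ on $\mathcal E$ whenever the loss of $\tilde A$ is at most $c_0$.

On $\mathcal E$, we also have $\|A\|_\bullet+1\le b$, where $b=K+1$ for the first norm and $b=C\sqrt\ell$ for the second. Put
$$A^\sharp=\tilde A\hat J\ \text{ if }\|\tilde A\|_\bullet\le b,\qquad A^\sharp=0\ \text{ otherwise}.$$
This matrix is $\mathcal F$-measurable. On $\mathcal E$, the distance $\|A^\sharp-AJ\|_\bullet$ is at most $2b$. It equals $\|\tilde A\tilde J-AJ\|_\bullet$ when the loss is at most $c_0$. The event $\mathcal E^c$ contributes $O(1/T)$. Thus
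$$E\|A^\sharp-AJ\|_1\le EL_1(\tilde A)+CP\{L_1(\tilde A)>c_0\}+C/T,$$
$$E\|A^\sharp-AJ\|_q^2\le EL_2(\tilde A)+C\ell P\{L_2(\tilde A)>c_0\}+C/T.$$

Conditional Jensen gives $E\|A^*-A^\sharp\|_1\le E\|AJ-A^\sharp\|_1$. Hence
$$EL_1(\hat A)\le E\|\hat A-A^*\|_1+2E\|A^\sharp-AJ\|_1.$$
The weights $q_i$ are $\mathcal F$-measurable, so $A^*$ is an orthogonal projection for the second norm. Hence
$$EL_2(\hat A)\le E\|\hat A-A^*\|_q^2+E\|A^*-AJ\|_q^2\le E\|\hat A-A^*\|_q^2+E\|A^\sharp-AJ\|_q^2.$$
Lemma 3 gives the two inequalities. The last assertion follows from Markov's inequality. ∎

### 6.5. Proof of Theorem 2

We give one family of models for each term and use whichever gives the larger bound. Each family is supported on a fixed set of at most $T$ words. We may assume that $\check A$ vanishes outside this set, since that only decreases both losses. On the set, $\sum_iq_i\le2$, so $L_1^2\le2KL_2$. It therefore suffices to bound $EL_1$.

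Let $W^0$ have $n/K$ columns equal to $(e_k+1_K/K)/2$ for each $k$, where $e_k$ is the $k$-th standard basis vector.

*An exact oracle.* Suppose that $(A,W)\in\mathcal C(1/2)$, that the column maxima of $A$ differ pairwise by a constant, and that any two distinct rows satisfy
$$|a_i-a_{i'}|\ge\ell^2\big(\sqrt{\max(h_i,h_{i'})/T}+1/T\big). \tag{6.11}$$
The matrix $A^{\rm svd}$ can be computed from the thinned corpus, by giving its tokens uniform marks on $[0,1-\eta]$. By Lemma 2(d), its error in row $i$ is at most $C\ell(\sqrt{h_i/T}+1/T)$. Match its columns to those of $A$ by their maxima, and replace each row by the nearest row of $A$. This rule is symmetric and returns $A$ on $\mathcal E$.

*The cloud term.* Put
$$u=\big\lfloor\{T/(16\ell^6)\}^{1/(K+2)}\big\rfloor,\qquad \Lambda=u^2\ell^6,\qquad m=u^K.$$
Take $W=W^0$. For $v\in\{0,1\}^m$, define $A^v$ as follows.

- Topic $k$ has an anchor word of probability $1/2+k/(4K)$.
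- There are $m$ words whose rows form the grid $(\Lambda/T)\{1,1+1/u,\dots,2-1/u\}^K$. To the first coordinate of the $i$-th of them, add $v_i\sqrt\Lambda/(2T)$.
- One last word takes the remaining mass of each topic. This mass is at least $1/8$, since $2m\Lambda/T\le1/8$.

All these models lie in $\mathcal C(1/2)\subset\mathcal C(\delta)$. The grid spacing is $\ell^3\sqrt\Lambda/T$, so (6.11) holds and (i) follows.

Changing one coordinate of $v$ changes the first topic by chi-square divergence at most $1/(4T)+2\Lambda/T^2\le1/(2T)$. By convexity, the two corpus laws have Kullback–Leibler divergence at most $1/2$.

The $\ell_1$ distance between $A^v$ and $A^{v'}$ is at least $\sqrt\Lambda/(2T)$ times the Hamming distance of $v$ and $v'$. This remains true after permuting columns, since a nontrivial permutation costs at least $1$ on the anchor words. Assouad's lemma gives
$$\max_vEL_1(\check A)\ge c\,m\sqrt\Lambda/T\ge c\,\ell^{-3}T^{-1/(K+2)}.$$

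*The vertex term.* Use $K+1$ words. On the first three, let the first two topics be $(\delta,1-\delta,0)$ and $(0,1-b,b)$. Each other topic is a point mass on a word of its own. Define
$$w_j(2)=\frac{w_j^0(2)}{2b},\qquad w_j(1)=w_j^0(1)+w_j^0(2)-w_j(2),$$
and keep the other weights of $W^0$. Compare $b=1/2$ with $b=1/2+t$, where $t=c_1/\sqrt{T\delta}$. Both models lie in $\mathcal C(\delta)$, and their topic matrices are at $L_1$ distance $2t$.

Only the first two rows of $D_0$ differ between the models, and they differ by $O(\delta t)$. Their entries are at least $c\delta$ and $c$, respectively. So the corpus laws have Kullback–Leibler divergence at most $CT\delta t^2=Cc_1^2$. For small $c_1$, Le Cam's two-point bound gives $EL_1(\check A)\ge c/\sqrt{T\delta}$ in one of the models.

For (i), the expected word frequencies, multiplied by $K$, are $\delta(1+o(1))$, $3/2-\delta+o(1)$, $1/2$, and $1$ for each remaining word. The first word appears in the thinned corpus except with probability $e^{-c\ell^3}$. Ranking the words by frequency therefore assigns all rows correctly, up to a permutation of the last $K-2$ topics, with the required probability. ∎

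*The example after Theorem 1.* In the first family, replace the grid words by $p-K-1\asymp T/\ell^6$ words. Let their rows take a bounded number of values, with entries and mutual distances of order $1/p$, and with total mass at most $1/8$ in each topic. Then (6.11) holds and $S(A,W^0)=O(1)$. Theorem 1, with $\delta=1/2$ and the exact oracle, gives $EL_1(\hat A)\le C\ell^2/\sqrt T$.

### 6.6. Proof of Theorem 3

We bound $R$ in (6.9). Now $Q$ depends on $\hat w$, which takes at most $T^{nK}$ values. Given the marks, $\sum_{x^\circ}Q(x^\circ)\le T^{nK}$. Hence
$$-E\log\{P(x^\circ)/Q(x^\circ)\}\le nK\ell.$$

Let $\alpha$ be the relabelled $A$, rounded up to $\mathbb G_\rho$. Let $g_\sigma$ be the likelihood of $(\alpha J,\hat w)$. Under the uniform prior on $\Pi$, each multiset of rows has probability at least $(p+1)^{-|\mathbb G_\rho|}$. Summing over the possible values of $J$, we see that (6.10) applies with
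$$b=|\mathbb G_\rho|\log(p+1)+\log K!\le C\ell^{K+1}T^{K/(K+2)}.$$

Fix a document $j$. Write $w=w_j$, $w'=J\hat w_j$ and $t=\sum_i\alpha_i\in[1,2]^K$. A token $s$ of this document contributes to $\log(P_\sigma/g_\sigma)$ the amount
$$\Big[\log\frac{\langle a_{x_s},w\rangle}{\langle\alpha_{x_s},w\rangle}+\langle t,w\rangle-1\Big]+\Big[\log\frac{\langle\alpha_{x_s},w\rangle}{\langle\alpha_{x_s},w'\rangle}+\langle t,w'-w\rangle\Big].$$
The first bracket has mean $I(Aw\|\alpha w)\le\rho^2+1/T$, as in Section 6.1.

For the second bracket, put
$$n_k=\sum_{s:\,j(s)=j}\frac{\alpha_{x_s}(k)w_k}{\langle\alpha_{x_s},w\rangle}.$$
By the log-sum inequality, the sum of the second brackets over the document is at most
$$\sum_k\Big\{n_k\log\frac{w_k}{w_k'}+Nt_k(w_k'-w_k)\Big\}\le\sum_k\frac{(n_k-Nt_kw_k')^2}{Nt_kw_k'}. \tag{6.12}$$
To obtain the last inequality, maximize over $w_k$ with $n_k$ fixed, and use $x\log(x/y)-x+y\le(x-y)^2/y$.

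Given $\sigma$, the variable $n_k$ is a sum of $N$ independent variables in $[0,1]$. Since $0\le\langle\alpha_i-a_i,w\rangle\le\rho\langle\alpha_i,w\rangle+1/(pT)$, we have
$$0\le Nt_kw_k-En_k\le N(2\rho w_k+1/T),\qquad \mathrm{Var}(n_k)\le2Nw_k.$$
On $\mathcal E$, Lemma 2(d) gives $\max(w_k,\zeta)\le w_k'\le w_k+3\zeta$. The expectation of (6.12) on $\mathcal E$ is therefore at most
$$C\sum_k\Big\{1+N\rho^2+\frac{N\zeta^2}{w_k+\zeta}\Big\}.$$
Off $\mathcal E$, the second brackets of the whole corpus total at most $CT\ell$, since $1/T\le w_k'\le1$. Their contribution is negligible.

Sum over the documents and use $1/N+1/(T\delta)\le C\beta$. This gives
$$\frac{R+1/\delta}T\le C\ell^{K+1}T^{-2/(K+2)}+C\ell\beta.$$
The risk bounds follow from (6.9) and Section 6.4.

It remains to compute the estimator. Step 2 examines at most $T^K$ tuples. Each $\hat D(i,j)$ is a ratio of two values of $Q$. For a set $\mathcal S$ of tokens,
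$$Q=e^{|\mathcal S|}\int\prod_{i=1}^p\Big\{\sum_{a\in\mathbb G_\rho}\Pi(a)\,e^{-\sum_{s\in\mathcal S}\langle a,\hat w_{j(s)}\rangle}\prod_{s\in\mathcal S:\,x_s=i}\langle a,\hat w_{j(s)}\rangle\Big\}\,d\Pi.$$
The integrand is a product of positive linear forms in $\Pi$, so it is log-concave. Its logarithm varies by at most $CpT\ell$, over a simplex of dimension less than $|\mathbb G_\rho|$.

By [16], such an integral can be approximated to relative error $\varepsilon$, with failure probability $\vartheta$, in time polynomial in the dimension, the range of the logarithm, $1/\varepsilon$ and $\log(1/\vartheta)$. Take $\varepsilon=1/T$ and $\vartheta=(pT)^{-12}$. In Section 6.3, this replaces $\sum_iH_i$ by at most $2\sum_iH_i+C/T^2$, and at most doubles each $m_i$. The failure event is negligible. The extra randomness is independent of $\sigma$ given $\mathcal F$, so the proof in Section 6.4 is unchanged. ∎
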